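# Nearly Linearly Many Function Values Suffice to Minimize Lipschitz Sums of Convex Elements of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

*Abstract:* Minimizing a general nonsmooth convex function of $n$ variables to high accuracy takes about $n^2$ function evaluations. Large objectives, however, are often sums of small elements coupled along a chain or a tree. We consider Lipschitz continuous sums of convex elements with a known tree decomposition of width $k$, where only the exact value of the whole sum can be observed. We give a randomized derivative free method that reaches accuracy $\varepsilon$ with $n\,(k\log(n/\varepsilon))^{O(k)}$ evaluations and stores $O(kn\log n)$ numbers. No smoothness, growth or conditioning assumption is needed. For fixed $k$ and $\varepsilon\le c/\log n$, the number of evaluations is optimal up to logarithmic factors. For chained functions it is enough that the sum is convex.

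*Keywords:* Nondifferentiable optimization, derivative free optimization, limited memory methods, partial separability, treewidth, oracle complexity.

## 1 Introduction

We study how many function values are needed to solve the problem

$$\begin{cases}\text{minimize} & f(x)=\sum_{B\in\mathcal B}f_B(x_B)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

where $f$ is Lipschitz continuous and each *element* $f_B$ is a finite convex function of the variables in the index set $B$. The sets $B$ are the bags of a known tree decomposition of width at most $k$. The elements are unknown and cannot be evaluated: an evaluation returns the single number $f(x)$.

The basic example is a *chained* function $\sum_i f_i(x_i,x_{i+1})$, for which $k=1$. Banded objectives, objectives with a few global variables, and multistage models with a small state also have small width.

Karmitsa and Bagirov [9] sought a derivative free method for large nonsmooth problems that is economical in both storage and evaluations. They combined discrete gradients [1] with the limited memory bundle method [8]. Their analysis is asymptotic and each discrete gradient costs $n+2$ values. Five of their ten large test problems are chained sums. This raises the question of how few evaluations such problems really require.

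For general convex functions on a ball the answer is known. Protasov's method [15] uses $O(n^2\log n\log(1/\varepsilon))$ values (see also [12]), and two-point random search uses $O(n/\varepsilon^2)$ values [16]. Kerger [10] proved a nearly quadratic lower bound for deterministic methods. Zhang, Zhang, Qi and Lin [19] showed that $n\min\{n,\varepsilon^{-2}\}$ values are necessary, up to a logarithm, even with randomization.

Partial separability has long been used in derivative free methods that have access to the elements (see, e.g., [2, 14]). The result closest to ours is due to Dong, Jiang, Lee, Padmanabhan and Ye [5]. For arbitrary index sets, they minimize a sum of convex elements with nearly $\sum_B|B|$ calls to *subgradient oracles of the individual elements*.

Values of $f$ do not provide these oracles. They determine the elements only up to transfers of functions of shared variables, and the pieces that can be isolated directly need not be convex. For instance, if $f=|x_1-x_2|+|x_2-x_3|$, then
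$$f(x_1,x_2,0)-f(0,x_2,0)=|x_1-x_2|-|x_2|.$$
We show that for bounded width the total value is nevertheless enough.

**Theorem 1.1.** *Let $1\le k<n$ and $0<\varepsilon\le1/2$. Suppose that $f$ in (P) is $1$-Lipschitz on $\mathbb R^n$, that its elements are convex, and that a tree decomposition of width at most $k$ with bags $\mathcal B$ is given. There is a randomized method that uses at most*
$$n\,\big(Ck\log(n/\varepsilon)\big)^{Ck}$$
*exact values of $f$ and, with probability at least $1-\varepsilon/n$, returns a point $x\in\mathbb R^n$ with*
$$f(x)\le\min_{\|y\|\le1}f(y)+\varepsilon.$$
*Here $C$ is an absolute constant. The method stores $O(kn\log n)$ real numbers.*

Other Lipschitz constants and radii follow by scaling. Thus, for fixed $k$, the entire minimization costs as much as polylogarithmically many discrete gradients.

The method decreases a Gaussian average of $f$ minus a weighted entropy. With unit weights this is the objective of Gaussian variational inference [4]. The covariance is represented in a hierarchical basis, as in multilevel methods [18] and in the interior point method of [6] for explicitly given programs of small treewidth. Weights are increased during the run, an idea used for network flows in [13]. Here the increases ensure that each basis vector is used for only polylogarithmically many steps. We can therefore afford to re-examine everything that a step may have disturbed.

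Section 2 introduces the basis and the smoothing. Section 3 presents the method and proves Theorem 1.1. Section 4 treats chained functions with nonconvex elements and gives a lower bound, and Section 5 concludes.

## 2 Background

### 2.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean and $e_j$ is a coordinate vector. We write $[i=j]$ for the number that is $1$ if $i=j$ and $0$ otherwise.

A *tree decomposition of width at most $k$* is a tree whose vertices, the *bags*, are subsets of $\{1,\dots,n\}$ of size at most $k+1$. For every index, the bags containing it must form a nonempty subtree. By merging nested neighbouring bags we may assume that there are at most $n$ bags.

We may also assume that each element is $3$-Lipschitz. Indeed, subtract from each element a supporting affine function at the origin. The remainders are nonnegative and their sum is at most $2\|x\|$, so each is $2$-Lipschitz. Then distribute the coordinates of the total linear part among the bags.

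Throughout,
$$L=\lceil C_0k\ln(n/\varepsilon)\rceil,$$
where $C_0$ is a large absolute constant. A quantity is *moderate* if its absolute value is at most $\exp(O(L))$. It is *negligible* if its absolute value is at most $\exp(-\Omega(L^2))$. The implied constants are absolute, and $C_0$ is chosen last.

The numbers $n$, $1/\varepsilon$ and $L^k$ are moderate. The letter $\nu$ denotes a nonnegative negligible quantity that may change from line to line. We set
$$\delta=L^{-3},\qquad t=L^{-6},\qquad\gamma=L^{-13}.$$

We use three standard facts.

- A standard Gaussian vector $\eta$ of dimension at most $L$ satisfies $\|\eta\|\le L$ except with negligible probability.
- Gaussian integration by parts gives $\mathbb E[q^T\nabla\psi]=\mathbb E[(\eta^Tq-\operatorname{div}q)\psi]$ for polynomial vector fields $q$.
- By Hoeffding's inequality, the mean of $N$ independent copies of a variable bounded in absolute value by $b$ is within $bL/\sqrt N$ of its expectation, except with negligible probability.

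### 2.2 Elimination Forests

Call two indices adjacent if they share a bag. For a rooted forest on $\{1,\dots,n\}$, let $T(u)$ be the subtree rooted at the node $u$. Let $\operatorname{dep}(u)$ be the depth of $u$, roots having depth $1$. A node counts as its own ancestor. Two nodes are *related* if one is an ancestor of the other. The following construction is classical [3].

**Lemma 2.1.** *There is a forest of depth $d\le(k+1)(\log_2n+1)\le L$ in which adjacent indices are related and every $T(u)$ is connected in the adjacency graph.*

*Proof.* For a connected set $U$ of indices, there is a bag $B$ such that every component of $U\setminus B$ has at most $|U|/2$ members. Make one index of $B\cap U$ the root, remove it, and recurse on the components. Keep using $B$ as long as it meets the current component. After at most $k+1$ levels the size has been halved. □

Fix such a forest, and let $\mathcal B(u)$ be the set of bags that meet $T(u)$. Every bag lies on a path from a root to a leaf. Hence we have the following properties.

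- **(F1)** For a bag $B$, the nodes $u$ with $B\in\mathcal B(u)$ are the ancestors of the deepest member of $B$. In particular, there are at most $d$ of them, and unrelated nodes have disjoint sets $\mathcal B(u)$.
- **(F2)** The set $\mathcal B(u)$ is a subtree of the tree decomposition, because $T(u)$ is connected.

### 2.3 Hierarchical Smoothing

For a parameter $\beta\in[\varepsilon,\,2L^2n/\varepsilon]$, put
$$F(x)=\beta\Big(f(x)+\frac\varepsilon2\|x\|^2\Big).$$
This is again a sum of convex elements $F_B$. Its minimizer $x^*$ satisfies $\|x^*\|\le1/\varepsilon$. We write $F^*=F(x^*)$.

A *state* consists of a point $\mu$ and, for each node $u$, a vector $\theta_u$ supported on $T(u)$ with $\theta_u(u)\ge\exp(-L^2)$. These vectors form a triangular basis of $\mathbb R^n$ with at most $nd$ nonzero entries. The state is moderate if all its entries are. Define
$$y_0=\mu,\qquad y_i=\sum_{\operatorname{dep}(u)=i}\theta_u,\qquad z=\sum_{i=0}^d\eta_iy_i,\qquad V=\mathbb E F(z),$$
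where $\eta=(\eta_1,\dots,\eta_d)$ is standard Gaussian and $\eta_0=1$.

Let $\psi_B(\eta)=F_B(z)$. This function is convex. In a moderate state, $\|\nabla\psi_B(\eta)\|$ is at most a moderate multiple of $1+\|\eta\|$.

Let $j=\operatorname{dep}(u)$. On a bag $B\in\mathcal B(u)$ the vectors $y_j$ and $\theta_u$ coincide. For such bags and for $0\le i\le j$, define
$$h_{B,u}=\mathbb E[\eta_j\partial_j\psi_B],\qquad r_{u,i}=\sum_{B\in\mathcal B(u)}\mathbb E[\eta_i\partial_j\psi_B],\qquad h_u=r_{u,j}.$$
Define also the *amplitudes*
$$A_B=\mathbb E[\eta^T\nabla\psi_B]=\mathbb E[(\|\eta\|^2-d)\psi_B],\qquad A(u)=\sum_{B\in\mathcal B(u)}A_B.$$
Convexity and (F1) give
$$h_{B,u}\ge0,\qquad 0\le\mathbb E\psi_B-\psi_B(0)\le A_B,\qquad\sum_BA_B=\sum_uh_u.\tag{1}$$
The amplitudes depend on the hidden elements and are used only in the analysis.

A *step* $(u,i,\sigma)$, with $0\le i\le\operatorname{dep}(u)$ and $\sigma=\pm1$, replaces $y_i$ by $y_i+\sigma t\theta_u$. Thus it shifts $\mu$, adds a multiple of $\theta_u$ to the vector of a proper ancestor, or rescales $\theta_u$. Let $\Delta(u,i,\sigma)$ be the resulting change in $V$.

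If a step brings $\theta_u(u)$ below $\exp(-L^2)$, we reset that entry to $\exp(-L^2)$. In a moderate state, this correction changes $V$ and the amplitudes negligibly.

**Lemma 2.2.** *In a moderate state, a step $(u,i,\sigma)$ satisfies*
$$0\le\Delta(u,i,\sigma)-\sigma t\,r_{u,i}\le L^2t^2h_u+\nu.\tag{2}$$
*It changes $\psi_B$ only for $B\in\mathcal B(u)$, and then the new amplitude satisfies*
$$\sqrt{A_B'}\le\sqrt{A_B}+\sqrt{h_{B,u}}+\nu.\tag{3}$$

*Proof.* Only coordinates in $T(u)$ change. Fix $B\in\mathcal B(u)$ and put $\psi=\psi_B$, $j=\operatorname{dep}(u)$ and $S_\tau\eta=\eta+\tau\eta_ie_j$. The step replaces $\psi$ by $\psi\circ S_{\sigma t}$. By mollification we may assume that $\psi$ is smooth, so that $h_{B,u}=\mathbb E\partial_{jj}\psi$ and $A_B=\mathbb E\operatorname{tr}\nabla^2\psi$.

Let $|\tau|\le t$. On the image of $\{\|\eta\|\le L\}$, the density of $S_\tau\eta$ is at most twice the standard Gaussian density. The event $\|\eta\|>L$ contributes negligibly to the expectations below. To see this, bound the integral of $\operatorname{tr}\nabla^2\psi\ge0$ over a ball of radius $R\ge1$ by $\exp(O(L))R^d$, using the divergence theorem, and sum over shells.

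It follows that
$$0\le\frac{d^2}{d\tau^2}\mathbb E\psi(S_\tau\eta)=\mathbb E[\eta_i^2\,\partial_{jj}\psi(S_\tau\eta)]\le2L^2h_{B,u}+\nu.$$
Taylor's formula and summation over $B$ give (2).

Next, let $q=\eta$ if $i=0$, and $q=\eta_i\eta+e_i$ otherwise. Then $\eta^Tq-\operatorname{div}q=(\|\eta\|^2-d)\eta_i$. If $S_\tau'$ denotes the linear part of $S_\tau$, the derivative of the amplitude of $\psi\circ S_\tau$ is
$$\mathbb E\big[(\|\eta\|^2-d)\eta_i\,\partial_j\psi(S_\tau\eta)\big]=\mathbb E\big[(S_\tau'q)^T\nabla^2\psi(S_\tau\eta)e_j\big].$$
We have $\|S'_\tau q\|\le3L^2$ when $\|\eta\|\le L$. Moreover, $\|Me_j\|^2\le M_{jj}\operatorname{tr}M$ for every positive semidefinite $M$. By the Cauchy–Schwarz inequality, the derivative is at most $6L^2\sqrt{h_{B,u}A_B}+\nu$ in absolute value. Hence $A_B'\le A_B+\sqrt{h_{B,u}A_B}+\nu$, which implies (3). □

## 3 Method

We now introduce the *hierarchical difference method* (HDM). Every node has a mass $\omega_u\ge1$ and a weight
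$$w_u=\sum_{v\in T(u)}\omega_v.$$
The method aims to decrease the potential
$$\Psi=V-F^*+\sum_uw_u\big(L^2-\ln\theta_u(u)\big).$$

With $j=\operatorname{dep}(u)$, define the *gain* of a step and the *residual* of a node by
$$G(u,i,\sigma)=\frac{-\Delta(u,i,\sigma)+[i=j]\,w_u\ln(1+\sigma t)}t,\qquad\rho_u=\max_{0\le i\le j}\big|r_{u,i}-[i=j]\,w_u\big|.$$
Let $G_u$ be the largest gain of a step at $u$. By (2), we have $G_u\ge\rho_u-L^2th_u-tw_u-\nu$. Since $h_u\le w_u+\rho_u$, every moderate state satisfies
$$\rho_u\le2G_u+2\delta w_u.\tag{4}$$

The gains have to be estimated from values of $f$. Sampling $z$ directly would be inefficient, because a steep part of an element may dominate an expectation and still be hit very rarely. However, only the distributions on the bags matter. This allows importance sampling in dimension $k+2$. The construction below combines the gluing of marginals [17] with the idea behind low rank completions on graphs of small treewidth [11].

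Fix $i\ge1$ and $\sigma$. For each bag, write the Gaussian vector $(z_B-\mu_B,\eta_i)$ in distribution as $M_B\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^{k+2}$. For $r>0$, consider the law of $rM_BU$, where $U$ is uniform on the unit sphere. Its marginals depend only on $r$ and on the corresponding covariances. These laws therefore agree on the coordinates shared by neighbouring bags.

A *sample* is drawn as follows.

1. Let $r$ be the norm of a uniform point in the ball of radius $L$ in $\mathbb R^{k+2}$. Let $p(r)$ be the volume of this ball times the standard Gaussian density at radius $r$.
2. Traverse the tree decomposition. Draw the vector of each bag from the law above, conditionally on the coordinates it shares with its parent. Each conditional draw amounts to choosing a uniform point on a section of a sphere.
3. Add $\mu$ to the spatial coordinates. This gives $\tilde z\in\mathbb R^n$ and a number $\tilde\eta$, the last coordinate common to all bags.

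For $i=0$ we omit the last coordinate and set $\tilde\eta=1$. The sample defines the difference quotients
$$X_u=\frac{p(r)}t\big(F(\tilde z+\sigma t\tilde\eta\,\theta_u)-F(\tilde z)\big),\qquad\operatorname{dep}(u)\ge i.$$

**Lemma 3.1.** *There is an absolute constant $C_1$ such that, with $\Lambda=L^{C_1k}$, the following hold in every moderate state.*

1. *$|\mathbb EX_u-\Delta(u,i,\sigma)/t|\le\nu$.*
2. *$|X_u|\le\Lambda\,(A(u)+\rho_u+w_u)$.*
3. *The sum of the $X_u$ over any set of nodes of equal depth can be computed from two values of $f$.*
4. *A step at a node unrelated to $u$ changes neither the law of $X_u$ nor the quantities $A(u)$, $r_{u,i}$ and $\Delta(u,i,\sigma)$.*

*Proof.* On each bag, the sample weighted by $p(r)$ has the required Gaussian law restricted to $\|\zeta\|\le L$. This gives the first claim.

The third claim follows from (F1): displace $\tilde z$ along the sum of the vectors $\theta_u$. For the fourth, (F2) shows that the joint law of the sample on $\mathcal B(u)$ depends only on the laws on these bags. By (F1), an unrelated step changes none of their coordinates.

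To prove the second claim, fix $B\in\mathcal B(u)$ and $b_B\in\partial\psi_B(0)$. Put
$$\varphi_B(\eta)=\psi_B(\eta)-\psi_B(0)-b_B^T\eta.$$
This function is convex and nonnegative, and $\mathbb E\varphi_B\le A_B$ by (1). It depends only on the projection of $\eta$ onto a subspace $E$ of dimension at most $k+1$.

The vector $\tilde z_B-\mu_B$ lies in $r$ times the covariance ellipsoid of $z_B$. Hence $\tilde z_B$ is the value of $z_B$ at some $\eta^\circ\in E$ with $\|\eta^\circ\|\le r$.

Take a point of $E$ within distance $2/L$ of $\eta^\circ$. The value of $\varphi_B$ there is at most its average over the ball of radius $1/L$ in $E$ around that point. On this ball the Gaussian density of $E$ is at least $(2\pi)^{-(k+1)/2}\exp(-r^2/2-4)$. Consequently,
$$\varphi_B\le L^{O(k)}\exp(r^2/2)A_B\quad\text{within distance }2/L\text{ of }\eta^\circ.$$
By convexity and nonnegativity, a bound of the same form holds for the Lipschitz constant of $\varphi_B$ within distance $1/L$ of $\eta^\circ$.

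The displacement in $X_u$ moves $\eta^\circ$ by $\sigma t\tilde\eta e_j$, where $j=\operatorname{dep}(u)$. Its length is at most $tL\le1/L$. Since $p(r)\le L^{O(k)}\exp(-r^2/2)$, we obtain
$$|X_u|\le L^{O(k)}\Big(A(u)+\Big|\sum_{B\in\mathcal B(u)}b_B^Te_j\Big|\Big).$$
Finally,
$$\Big|r_{u,0}-\sum_{B\in\mathcal B(u)}b_B^Te_j\Big|=\Big|\sum_{B\in\mathcal B(u)}\mathbb E[\eta_j\varphi_B]\Big|\le LA(u)+\nu.$$
As $|r_{u,0}|\le\rho_u$ and $w_u\ge1$, the claim follows. □

The unknown amplitude $A(u)$ can be much larger than $w_u$. A short *test* of a node may then miss rare large values of $X_u$. The method looks for such values by *scanning* groups of nodes at the same time. When it finds one, it raises an *alarm* and increases the weights.

Put
$$K=\Lambda L^{50},\qquad N=K^4.$$
Nodes waiting for a test are kept in a list $D_0$. Nodes waiting for a scan of size $s$ are kept in a list $D_s$, where $s=1,2,4,\dots$ runs through the powers of two not exceeding $n$. The lists contain no repetitions, and all samples are fresh. The pseudo-code of HDM is as follows.

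```
Program HDM
  Initialize β = ε, μ = 0, and θ_u = e_u for all u;
  Outer iteration
    Set ω_u = 1 for all u and put every node in every list;
    While some list is nonempty
      Inner iteration
        Let s be the smallest index with D_s nonempty;
        If s = 0 then Test a node u of D_0, else Scan with size s;
      End Inner iteration
    End While
    If β ≥ L²n/ε then return μ;
    Double β and go to the next Outer iteration;
  End Outer iteration
End HDM

Test of u
  For each (i,σ), estimate G(u,i,σ) by replacing Δ/t with the
    mean of N samples of X_u; let Ĝ_u be the largest estimate;
  If Ĝ_u > δ w_u then
    Take the corresponding step and increase ω_u by γ w_u;
    Put all nodes related to u in every list;
  Else if some sample had |X_u| ≥ K w_u then
    Raise an Alarm for {u} with that sample;
  Else remove u from D_0;
End Test

Scan with size s
  Choose a set U of min{s, |D_s|} nodes of D_s;
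  Split U into classes with equal depth and equal ⌊log₂ w_u⌋;
  For each class U' and each (i,σ), repeat Ns times
    Draw a sample and a uniformly random subset U'' of U';
    If |Σ_{u∈U''} X_u| ≥ K s max_{u∈U'} w_u then
      Compute X_u for every u in U' with this sample;
      Raise an Alarm for U' and end the Scan;
  If no Alarm was raised then remove U from D_s;
End Scan

Alarm for U'
  For each u in U' with w_u < 2|X_u|/K
    Increase ω_u so that w_u = 2|X_u|/K;
    Put all ancestors of u in D_0;
End Alarm
```

Let $\Omega=\sum_u\omega_u$ be the total mass. An alarm in a test increases $\Omega$ by at least $1$.

An alarm in a scan of size $s$ increases $\Omega$ by at least $s$. Indeed, the nodes of $U'$ are pairwise unrelated. If $\bar w$ is their largest weight, the increase is at least
$$\sum_{u\in U'}\big(2|X_u|/K-w_u\big)\ge2s\bar w-s\bar w\ge s.$$

### 3.1 Convergence Proof

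We first show that small residuals certify near optimality, however far the minimizer is in the coordinates of the current basis.

**Lemma 3.2.** *Suppose that the state is moderate, $\Omega\le2n$, and $\rho_u\le6\delta w_u$ for every $u$. Then*
$$\sum_BA_B\le4Ln\qquad\text{and}\qquad V-F^*\le13Ln.$$

*Proof.* By (1), $\sum_BA_B=\sum_uh_u\le2\sum_uw_u\le2d\Omega\le4Ln$.

Write $x^*-\mu=\sum_u\xi_u\theta_u$ and put $Z=\sum_uw_u|\xi_u|$. For each bag define
$$\chi_B=1+L^{-2}\sum_{u:\,B\in\mathcal B(u)}\operatorname{sign}(\xi_u)\,\eta_{\operatorname{dep}(u)}.$$
Then $\mathbb E\chi_B=1$, and $0\le\chi_B\le2$ when $\|\eta\|\le L$.

The covariance of $z_B$ is nonsingular by triangularity, so $F_B$ is almost surely differentiable at $z$. By convexity,
$$F_B(x^*)\ge F_B(\mu)-R_B+\nabla F_B(z)^T(x^*-\mu),$$
where
$$R_B=F_B(\mu)-F_B(z)+\nabla F_B(z)^T(z-\mu)\ge0,\qquad\mathbb ER_B\le A_B.$$
Multiply by $\chi_B$, take expectations and sum over the bags. The event $\|\eta\|>L$ contributes negligibly, so
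$$F^*\ge F(\mu)-2\sum_BA_B+I-\nu,\qquad I=\sum_B\mathbb E\big[\chi_B\nabla F_B(z)^T(x^*-\mu)\big].\tag{5}$$

We claim that $I\ge0$. By (F1),
$$\nabla F_B(z)^T(x^*-\mu)=\sum_{u:\,B\in\mathcal B(u)}\xi_u\,\partial_{\operatorname{dep}(u)}\psi_B.$$
For $i,j\ge1$, Gaussian integration by parts gives $\mathbb E[\eta_i\partial_j\psi_B]=\mathbb E[\eta_j\partial_i\psi_B]$. Therefore
$$I=\sum_u\xi_ur_{u,0}+L^{-2}\Big(\sum_u|\xi_u|h_u+\sum_{(u,v)}\big(\operatorname{sign}(\xi_u)\xi_v+\operatorname{sign}(\xi_v)\xi_u\big)r_{u,\operatorname{dep}(v)}\Big),$$
where the last sum is over pairs in which $v$ is a proper ancestor of $u$.

Since $\sum_{u\in T(v)}w_u\le dw_v$, we have $\sum_{(u,v)}w_u(|\xi_u|+|\xi_v|)\le2dZ$. Hence
$$I\ge\big(-6\delta+L^{-2}(1-6\delta-12d\delta)\big)Z\ge0.$$

By (1), $V\le F(\mu)+\sum_BA_B$. Together with (5), this gives $V-F^*\le3\sum_BA_B+\nu\le13Ln$. □

Next we specify what is required of the random samples.

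**Definition 3.3.** A test of $u$ is *reliable* if, for every $(i,\sigma)$, the following two conditions hold.

- The estimated gain differs from $G(u,i,\sigma)$ by at most $(A(u)+\rho_u+w_u)/K$.
- The sample mean of $X_u\mathbf 1\{|X_u|<4Kw_u\}$ differs from its expectation by at most $4Lw_u/K$.

A scan of size $s$ is *reliable* if it raises an alarm, or if, for every scanned node and every $(i,\sigma)$,
$$\mathbb P\big(|X_u|\ge4Ksw_u\big)\le\frac{2L^2}{Ns}.\tag{6}$$

In a moderate state, and conditionally on the past, an inner iteration is unreliable with negligible probability. For tests this follows from Lemma 3.1 and Hoeffding's inequality.

For scans, suppose that (6) fails for some $u$. If $|X_u|\ge4Ksw_u$, then $|X_u|$ is at least twice the alarm threshold of its class. Of two subsets that differ only in $u$, at least one then raises an alarm. Each trial thus raises an alarm with probability at least $L^2/(Ns)$. The probability that all $Ns$ trials miss is at most $\exp(-L^2)$.

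Call an outer iteration *well started* if at its beginning
$$V-F^*\le L^2n\qquad\text{and}\qquad\sum_BA_B\le L^2n.$$
Individual steps may increase $\Psi$, because the sampling error depends on $A(u)$. The next lemma controls these errors, the alarms and the amplitudes together.

**Lemma 3.4.** *In a well started outer iteration, the following hold as long as all inner iterations have been reliable. The state is moderate, $\Omega\le2n$, $\sum_BA_B\le L^{28}n$, and at most $L^{14}$ steps have been taken at each node.*

*Proof.* Strong convexity gives
$$V-F^*\ge\frac{\beta\varepsilon}2\Big(\|\mu-x^*\|^2+\sum_u\|\theta_u\|^2\Big).$$
If $w\ge0$ is moderate, then $\beta\varepsilon a^2/4+w(L^2-\ln a)\ge0$ for every $a>0$. Thus, whenever the weights are moderate,
$$\Psi\ge(V-F^*)/2\ge0.\tag{7}$$

Initially $\Omega=n$ and $\Psi\le L^2n+2L^2dn\le3L^3n$. We prove by induction that $\Omega\le2n$ and $\Psi\le4L^3n$. By (7), these bounds imply that the state is moderate.

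Consider finitely many initial inner iterations, and suppose that the bounds held before each of them. By Lemma 3.1 the weights remain moderate after the last one, so (7) still applies.

Each step at $u$ multiplies $w_u$ by $1+\gamma$, and $1\le w_u\le2n$ beforehand. Hence there are at most $L^{14}$ steps at $u$. By (F1), each bag is affected by at most $L^{15}$ steps.

Over the iterations under consideration, define
$$\mathcal A=\sum_B\max_{\text{time}}A_B,\qquad S=t\sum_{\text{steps}}\hat G_u,$$
and let $J$ be the total mass added by alarms. Then
$$\sum_{\text{steps}}A(u)\le L^{15}\mathcal A.\tag{8}$$
For every reliable test, (4) gives
$$\rho_u\le2\hat G_u+2\big(A(u)+\rho_u+w_u\big)/K+2\delta w_u,$$
and therefore
$$w_u+\rho_u\le2\max\{\hat G_u/\delta,\,w_u\}+3A(u)/K.\tag{9}$$

*Amplitudes.* At a step we have $w_u<\hat G_u/\delta$. Since $h_u\le w_u+\rho_u$, (8) and (9) give
$$\sum_{\text{steps}}h_u\le2L^9S+3L^{-35}\mathcal A.$$
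Iterate (3) for each bag, square, and apply the Cauchy–Schwarz inequality. This yields
$$\mathcal A\le2L^2n+3L^{15}\sum_{\text{steps}}h_u+1.$$
Combining the two inequalities, we obtain
$$\mathcal A\le3L^2n+7L^{24}S.\tag{10}$$

*Alarms.* Suppose that a test of $u$ takes no step. Then (9) and Lemma 3.1 give, for every $(i,\sigma)$,
$$|X_u|\le2\Lambda\big(A(u)+w_u\big).\tag{11}$$
This remains valid until a related step is taken or $w_u$ changes, and either event puts $u$ in $D_0$. Scans occur only when $D_0$ is empty. Hence (11) holds for the nodes involved in any alarm.

If an alarm increases $\omega_u$, then
$$w_u<2|X_u|/K\le4\Lambda\big(A(u)+w_u\big)/K.$$
This forces $w_u\le A(u)$, so the new weight is at most $8\Lambda A(u)/K$. Weights never decrease. The total mass added by alarms at $u$ is therefore at most the largest of these new weights. Summing over $u$ gives
$$J\le8\Lambda d\,\mathcal A/K\le8L^{-49}\mathcal A.\tag{12}$$

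*Potential.* Adding mass $a$ to a node increases $\Psi$ by at most $2L^3a$. By reliability and (9), the true gain of a step is at least $3\hat G_u/4-2A(u)/K$. The accompanying increase of mass costs at most
$$2L^3\gamma w_u\le(2/L)\,t\hat G_u.$$
Resetting a diagonal entry costs a negligible amount, while $t\hat G_u\ge L^{-9}$. Each step therefore decreases $\Psi$ by at least $t\hat G_u/2-2A(u)/K$.

Summing, and using (8) and (12), we find that the current potential satisfies
$$\Psi+S/2\le3L^3n+3L^{-35}\mathcal A.$$
By (10), it follows that $\Psi+S/4\le4L^3n$. Since $\Psi\ge0$, we get $S\le16L^3n$ and $\mathcal A\le L^{28}n$. Finally,
$$\Omega\le n+\frac{\gamma}{\delta t}S+J\le n+\frac{16n}L+8L^{-21}n\le2n.$$
This completes the induction. □

**Lemma 3.5.** *As long as its inner iterations are reliable, a well started outer iteration uses at most $nL^{O(k)}$ function values. If all of them are reliable, it terminates with $\rho_u\le6\delta w_u$ for every $u$.*

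*Proof.* A step at $u$ inserts at most $|T(u)|+d$ nodes in each list, and $\sum_u|T(u)|\le nd$. By Lemma 3.4, the steps cause at most $2nL^{15}$ insertions in each list.

Assign size $1$ to an alarm in a test, and size $s$ to an alarm in a scan of size $s$. Since $\Omega\le2n$, the sizes of all alarms sum to at most $n$. The alarms therefore cause at most $nd$ insertions in $D_0$. Every test takes a step, raises an alarm or removes a node. Hence there are $O(nL^{15})$ tests, each using $O(LN)$ values.

A scan of size $s$ uses $O(L^3Ns)$ values, by Lemma 3.1. We bound the sum of the sizes of all scans by considering three kinds.

- Scans that raise an alarm have total size at most $n$.
- Scans that remove exactly $s$ nodes have total size $O(nL^{16})$, by the bound on insertions.
- Every other scan empties its list. In an uninterrupted sequence of scans the sizes are nondecreasing, so the scans of this kind have distinct sizes. If the sequence ends with an alarm of size $s$, their total size is at most $2s$. Otherwise the sequence ends the outer iteration, and their total size is at most $2n$. Altogether they contribute at most $4n$.

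Since $N=L^{O(k)}$, this proves the evaluation bound and termination.

Now fix a node $u$ and a pair $(i,\sigma)$ at termination. All lists are empty. Thus, since the last step related to $u$ (or since the start, if there was none), the node has passed a test and a scan of every size. Its last test used the final value of $w_u$. By Lemma 3.1, the law of $X_u$ has not changed during this time.

Consequently, (6) holds for every $s$, also with the final weight, since weights only increase. By (11) and Lemma 3.4, $|X_u|\le Kn$. The ranges $[4Ksw_u,\,8Ksw_u)$ therefore cover all possible values of $|X_u|$ from $4Kw_u$ on. It follows that
$$\mathbb E\big[|X_u|\,\mathbf 1\{|X_u|\ge4Kw_u\}\big]\le\sum_s8Ksw_u\cdot\frac{2L^2}{Ns}\le\frac{16KL^3}N\,w_u.$$

The last test raised no alarm, so all its samples were smaller than $Kw_u$ in absolute value. Their mean thus equals the truncated mean in Definition 3.3. The error of the estimated gain is at most
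$$\Big(\frac{4L}K+\frac{16KL^3}N\Big)w_u+\nu\le\delta w_u.$$
That test took no step, so $G_u\le2\delta w_u$. Now (4) gives $\rho_u\le6\delta w_u$. □

**Proof of Theorem 1.1.** Initially $\beta=\varepsilon$, $\mu=0$ and $\mathbb E\|z\|^2=n$. Therefore
$$V-F^*\le\beta\Big(\sqrt n+\frac{\varepsilon n}2+\frac1{2\varepsilon}\Big),\qquad\sum_BA_B\le\beta(\sqrt n+\varepsilon n),$$
and the first outer iteration is well started.

Suppose that a well started outer iteration has only reliable inner iterations. By Lemmas 3.4, 3.5 and 3.2, it ends with $V-F^*\le13Ln$ and $\sum_BA_B\le4Ln$. Doubling $\beta$ doubles both quantities, so the next outer iteration is well started too.

There are at most $L$ outer iterations. Up to and including the first unreliable inner iteration, the method therefore performs at most $nL^{O(k)}$ inner iterations, all from moderate states. The probability that an unreliable one occurs is negligible, and in particular at most $\varepsilon/n$. We stop the method if it exceeds the evaluation bound $nL^{O(k)}$, which does not affect reliable runs.

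At the end of a reliable run, $\beta\ge L^2n/\varepsilon$ and $F(\mu)\le V\le F^*+13Ln$. For $\|y\|\le1$ this gives
$$f(\mu)\le f(y)+\frac\varepsilon2+\frac{13Ln}\beta\le f(y)+\varepsilon.$$

The state occupies $O(nd)$ numbers, the lists $O(n\log n)$ and the tree decomposition $O(kn)$. Samples are processed one at a time. The total storage is $O(kn\log n)$. □

## 4 Chained Functions and Optimality

### 4.1 Convexity of the elements

When the variables interact along the edges of a tree, the convexity of the elements need not be assumed. The next statement is a global, nonsmooth counterpart, for trees, of the local convex decompositions studied by Griewank and Toint [7].

**Proposition 4.1.** *Let $f$ be convex and Lipschitz on $\mathbb R^n$. Suppose that $f=\sum f_{uv}(x_u,x_v)$, where the sum is over the edges of a tree and the $f_{uv}$ are arbitrary real functions. Then $f$ has such a representation with convex elements.*

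*Proof.* We use induction on $n$, the case $n=2$ being trivial. Let $x$ be the variable at a leaf, $s$ its neighbour, and $y$ the remaining variables.

Convolve $f$ with a Gaussian of variance $\tau$ and add $\tau\|\cdot\|^2$. The result $f_\tau$ is smooth and strongly convex, with bounded Hessian. It equals $g(x,s)+h(s,y)$, where
$$g(x,s)=f_\tau(x,s,0)-f_\tau(0,s,0),\qquad h(s,y)=f_\tau(0,s,y).$$
Consider the Schur complements
$$a(x,s)=g_{ss}-g_{sx}^2/g_{xx},\qquad b(s,y)=h_{ss}-h_{sy}h_{yy}^{-1}h_{ys}.$$
Their sum is a Schur complement of $\nabla^2f_\tau$, so $a(x,s)+b(s,y)\ge0$ for all $x,s,y$.

The function $\inf_xa(x,s)$ is bounded and measurable. Let $\phi(s)$ be its second antiderivative. Then $g-\phi$ and $h+\phi$ have Lipschitz gradients and positive semidefinite Hessians almost everywhere. Hence they are convex.

Subtract from each its tangent plane at the origin. The remainders are nonnegative, and their sum is at most a fixed multiple of the norm plus $\tau\|\cdot\|^2$. They therefore converge along a subsequence as $\tau\to0$, and so do the tangent planes of $f_\tau$.

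We obtain $f=\bar g(x,s)+\bar h(s,y)$ with $\bar g$ and $\bar h$ convex and Lipschitz. The function $\bar h=f(0,s,y)-\bar g(0,s)$ is a sum over the edges of the smaller tree, so the induction applies. □

**Corollary 4.2.** *Let $f(x)=\sum_{i=1}^{n-1}f_i(x_i,x_{i+1})$ be convex and $1$-Lipschitz on $\mathbb R^n$, with arbitrary elements. Then HDM achieves the guarantee of Theorem 1.1 with $O(n\log^C(n/\varepsilon))$ exact values of $f$ and $O(n\log n)$ stored numbers.*

*Proof.* The pairs $\{i,i+1\}$ form a tree decomposition of width $1$, and HDM never accesses the elements. Apply Proposition 4.1 and Theorem 1.1. □

### 4.2 A lower bound

A standard argument with linear measurements shows that the factor $n$ cannot be removed.

**Proposition 4.3.** *Let $\varepsilon<1/(512\ln(20n))$. No randomized method using at most $n/2$ values finds, with probability at least $2/3$, an $\varepsilon$-minimizer of every separable convex $1$-Lipschitz function that has a minimizer in the unit ball.*

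*Proof.* Put $b=1/(2\sqrt n)$. Let $H(s)=s^2/2$ for $|s|\le b$, and $H(s)=b|s|-b^2/2$ otherwise. Consider
$$f_a(x)=\sum_iH(x_i)-a^Tx,\qquad a\sim N(0,\tau^2I),\qquad\tau^2=\frac{b^2}{8\ln(20n)}.$$

With probability at least $9/10$, we have $\|a\|_\infty\le b/2$. In that case $f_a$ is $1$-Lipschitz and its minimizer $a$ lies in the unit ball. Moreover,
$$f_a(x)-f_a(a)\ge\tfrac12\|\bar x-a\|^2,$$
where $\bar x$ is the projection of $x$ onto $[-b,b]^n$.

Each evaluation is one linear measurement of $a$. Given the answers and the random seed of the method, $a$ is Gaussian with variance $\tau^2$ in every direction of an affine subspace of dimension at least $n/2$. A chi-square variable with $m$ degrees of freedom has median at least $m/4$. Hence the output satisfies $\|\bar x-a\|^2\ge\tau^2n/8$ with probability at least $1/2$.

Since $\tau^2n/16>\varepsilon$, with probability at least $2/5$ the function is admissible and the method fails. □

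## 5 Conclusions

We have presented a randomized derivative free method for Lipschitz sums of convex elements with a known tree decomposition of bounded width. It observes only the total value, stores $O(n\log n)$ numbers, and reaches accuracy $\varepsilon$ with $n$ times a polylogarithmic number of evaluations. The class includes every convex Lipschitz chained function. For $\varepsilon\le c/\log n$, the evaluation count is optimal up to logarithmic factors.

The result concerns worst-case complexity. The powers of the logarithm are large, and we make no claim about practical performance. The proof does not cover unknown decompositions or nonconvex objectives, and its dependence on the width is exponential.
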